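# Negative stepsizes make multi-block ADMM converge at every penalty on smooth convex problems with an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao [Gao26] showed that alternating the sign of the dual stepsize makes multi-block ADMM converge on nonsingular square linear systems. We extend this theorem to smooth convex separable objectives whose augmented Lagrangian satisfies a global error bound, assuming that a KKT point exists and that each constraint block has full column rank. This covers smooth strongly convex objectives and convex quadratic objectives. With $m$ blocks and condition number $\kappa$, measured after normalizing the blocks, relative dual stepsizes $\pm\gamma$ with $0<\gamma\le 1/(4m(1+\sqrt\kappa))$ give linear convergence for every penalty and every sequence of block orders. We also prove two converses for $m\ge3$. For $\kappa>100$, the amplitude $1/(m\sqrt\kappa)$ is optimal up to an absolute constant, and a corresponding bound holds for every periodic schedule. For $\kappa\ge1$, no prescribed nonnegative schedule, periodic or not, converges linearly on the whole class.

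## 1 Introduction and background

Shugart and Altschuler [SA25] found that occasional negative stepsizes repair gradient descent-ascent. Gao [Gao26] carried the idea over to the dual update of multi-block ADMM, for problems with zero objective. We first look at what happens when an objective is present.

Take the scalar problem

$$\min_x\ \tfrac h2x^2\quad\text{subject to}\quad x=0,\qquad h>0 .$$

Minimizing the augmented Lagrangian with penalty $\rho$, and then taking a dual step of length $\rho\gamma_k$, gives

$$\lambda^{k+1}=(1-\gamma_ks)\lambda^k,\qquad s=\frac{\rho}{h+\rho}. \tag{1}$$

**A pair of opposite steps.** The steps $\gamma$ and $-\gamma$ together multiply $\lambda$ by $1-\gamma^2s^2$, so they contract when $0<\gamma\le1$. The same pair can be written as

$$\lambda^{++}-\lambda=-\rho\gamma\,(x^{++}-x^+).$$

This form shows two features that survive beyond quadratics.

1. The residual has cancelled. Over a pair of steps, the multiplier moves in proportion to the primal displacement, so it slows down whenever the primal iteration is slow.
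2. That displacement contains the primal reaction to the first dual step. This reaction produces the net dual ascent.

The first feature suggests that alternating steps need no tuning to the speed of the primal sweep. This leads to our question.

*On which problems does one fixed dual schedule make multi-block ADMM converge, and must it use negative steps?*

### 1.1 Multi-block ADMM

We study

$$\min_x\ f(x):=\sum_{i=1}^mf_i(x_i)\quad\text{subject to}\quad Ax:=\sum_{i=1}^mA_ix_i=b,$$

with augmented Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. A *sweep* minimizes $\mathcal L(\cdot,\lambda)$ exactly over each block in turn. Given a *schedule* $(\gamma_k)_{k\ge0}$ of real numbers, ADMM is

$$x^{k+1}=\text{one sweep on }\mathcal L(\cdot,\lambda^k)\text{ from }x^k,\qquad \lambda^{k+1}=\lambda^k+\rho\gamma_k(Ax^{k+1}-b). \tag{2}$$

The classical choice $\gamma_k=1$ can diverge for $m=3$ and $f=0$ [CHYY16]. Theorem 1 of [Gao26] states that $\gamma_k=(-1)^k$ converges when $f=0$ and $A$ is square and nonsingular.

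Several other remedies are known. Strong convexity suffices if the penalty is small enough [HY12, LMZ15]. Random block orders give convergence of the expected iterates on linear systems and convex quadratic programs [SLY20, CLLY19]. Dual descent steps are used for nonconvex problems in [SS24].

Closest to our analysis, Hong and Luo [HL17] prove linear convergence under error bounds and allow certain nonsmooth terms. Their dual step is positive and must be small in terms of the error-bound constant of the instance. For three-block problems with a slack block, Xu and Wang [XW26] show that such a threshold cannot be made independent of the instance.

We assume that each $A_i$ has full column rank. The substitution $x_i\mapsto(A_i^\top A_i)^{1/2}x_i$ does not change the method, so **we normalize $A_i^\top A_i=I$ and measure all constants in these variables**. The full matrix $A$ may have any shape and rank. Gradients of $\mathcal L$ are always taken in $x$.

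**Assumption A.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and a KKT point exists. The set $X(\lambda):=\arg\min_x\mathcal L(x,\lambda)$ is nonempty for every $\lambda$, and for some $\mu>0$,

$$\mu\operatorname{dist}(x,X(\lambda))\le\|\nabla\mathcal L(x,\lambda)\|\qquad\text{for all }x,\lambda .$$

For a given $\rho$, let $\mathcal P(m,\kappa)$ be the class of $m$-block problems that satisfy Assumption A with $L/\mu\le\kappa$. Provided a KKT point exists, the following are examples.

- If $f$ is affine, then $\kappa=0$ for every $A$ and $\rho$.
- If $f$ is $L$-smooth and $\mu_f$-strongly convex, then $\kappa=L/\mu_f$ works for every $A$ and $\rho$.
- If $f$ is a convex quadratic, then $\mu$ can be taken as the smallest positive eigenvalue of $\nabla^2f+\rho A^\top A$.

**Theorem 1.** *Let $\rho>0$, let Assumption A hold, and put $\kappa=L/\mu$. Let $\gamma_k=(-1)^k\gamma$, where either*

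$$\text{(i)}\quad 0<\gamma\le\frac1{4m(1+\sqrt\kappa)},\qquad\text{or}\qquad\text{(ii)}\quad 0<\gamma\le1\ \text{ and }\ L\le\frac{\min\{\mu,\rho\}}{400m^2}.$$

*Then, from every starting point, ADMM (2) converges R-linearly to a KKT point. The block order may change arbitrarily from sweep to sweep.*

The theorem of [Gao26] is the special case of (ii) with $f=0$, $\gamma=1$, a nonsingular $A$ and a fixed order. An explicit rate is given in (8).

The next two results show that the form of Theorem 1 is forced. In both, $m\ge3$, the penalty $\rho>0$ is arbitrary but fixed, and the block order is $1,\dots,m$.

**Theorem 2.** *Suppose that an $N$-periodic schedule makes (2) converge to a KKT point, from every starting point, on every problem in $\mathcal P(m,\kappa)$ with a quadratic (possibly zero) objective.*

*(a) For any $\kappa\ge0$, the schedule is not identically zero and $\gamma_0+\dots+\gamma_{N-1}=0$.*

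*(b) If $\kappa>100$, the variance $v$ of the partial sums $\sum_{j<k}\gamma_j$, $0\le k<N$, satisfies*

$$v\le\frac{4\cdot10^6}{m^2\kappa}.$$

*In particular, no periodic schedule converges on all convex quadratic programs with $m$ blocks.*

**Theorem 3.** *Let $(\gamma_k)$ be any nonnegative schedule. Then there is a problem in $\mathcal P(m,1)$ and a starting point for which (2) does not converge R-linearly to a KKT point.*

Section 2 proves Theorem 1, and Section 3 proves the converses. The three results combine as follows.

- One alternating schedule converges linearly on all of $\mathcal P(m,\kappa)$. For $\kappa\ge1$, any schedule with this property must use negative steps.
- The alternating schedule has $v=\gamma^2/4$. So for $m\ge3$ and $\kappa>100$, the supremum of its admissible amplitudes lies between $1/(5m\sqrt\kappa)$ and $4000/(m\sqrt\kappa)$.
- The steps $\pm1$ of [Gao26] work on all consistent linear systems with blocks of full column rank, but fail on some convex quadratic programs.

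## 2 Analyzing ADMM with alternating stepsizes

Dividing $f$ and $\lambda$ by $\rho$, we may assume $\rho=1$. This divides $L$ and $\mu$ by $\rho$ and preserves $\kappa$. Let $f^\star$ be the optimal value, let $\sigma$ be the smallest positive singular value of $A$, and put

$$d(\lambda):=\min_x\mathcal L(x,\lambda),\qquad D_f(x,x'):=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

We use three standard inequalities for smooth convex functions [Nes18, Theorem 2.1.5]:

$$\begin{gathered}D_f(x,x')\le\tfrac L2\|x-x'\|^2,\qquad \|\nabla f(x)-\nabla f(x')\|^2\le2LD_f(x,x'),\\ \|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle .\end{gathered}$$

Since the iteration is nonlinear, we replace the spectral computation of [Gao26] by a potential argument. The first two lemmas are estimates of the kind used in [HL17], with the constants that we need.

**Lemma 4.** *Let a sweep with multiplier $\lambda$, in any order, take $x$ to $x^+$. Put $\Delta=x^+-x$ and $\delta=\mathcal L(x,\lambda)-\mathcal L(x^+,\lambda)$. Then*

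$$\|\Delta\|^2\le2\delta,\qquad\|\nabla\mathcal L(x^+,\lambda)\|^2\le2m^2\delta,\qquad\|\nabla\mathcal L(x,\lambda)\|^2\le2(m^2+L)\delta .$$

**Proof.** Let $U$ have blocks $U_{ij}=A_i^\top A_j$ when $j$ is updated after $i$, and zero blocks otherwise. Then $A^\top A=I+U+U^\top$. Each of $U$ and $I+U^\top$ has at most $m^2$ nonzero blocks, all of norm at most one. Hence both matrices have norm at most $m$.

The optimality conditions of the block subproblems say that $\nabla\mathcal L(x^+,\lambda)=U\Delta$. Expanding $\mathcal L$ at $x^+$ gives

$$\delta=-\langle U\Delta,\Delta\rangle+\tfrac12\|A\Delta\|^2+D_f(x,x^+)=\tfrac12\|\Delta\|^2+D_f(x,x^+).$$

The first two claims follow. For the third, write

$$\nabla\mathcal L(x,\lambda)=-(I+U^\top)\Delta+\nabla f(x)-\nabla f(x^+).$$

Its norm is at most $m\|\Delta\|+\sqrt{2LD_f(x,x^+)}$, which is at most $\sqrt{2(m^2+L)\delta}$ by Cauchy–Schwarz. □

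**Lemma 5.** *Given $(x,\lambda)$, let $\hat x$ be the projection of $x$ onto $X(\lambda)$, and put*

$$\hat r=A\hat x-b,\qquad e=\nabla\mathcal L(x,\lambda),\qquad g=\nabla f(x)-\nabla f(\hat x).$$

*Then:*

*(a) $A^\top(Ax-b-\hat r)=e-g$, $\ \|g\|\le\min\{\kappa,\sqrt\kappa\}\|e\|$, and $\mathcal L(x,\lambda)-d(\lambda)\le\|e\|^2/\mu$.*

*(b) $d(\lambda')\ge d(\lambda)+\langle\hat r,\lambda'-\lambda\rangle-\frac12\|\lambda'-\lambda\|^2$ for all $\lambda'$.*

*(c) $0\le f^\star-d(\lambda)\le(1+L/\sigma^2)\|\hat r\|^2$.*

**Proof.** (a) Since $\nabla\mathcal L(\hat x,\lambda)=0$, we have $e=g+A^\top A(x-\hat x)$, which is the stated identity. Assumption A gives $\|x-\hat x\|\le\|e\|/\mu$. Therefore $\|g\|\le\kappa\|e\|$, and also

$$\|g\|^2\le L\langle g,x-\hat x\rangle\le L\langle e,x-\hat x\rangle\le\kappa\|e\|^2 .$$

Convexity gives $\mathcal L(x,\lambda)-d(\lambda)\le\langle e,x-\hat x\rangle\le\|e\|^2/\mu$.

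(b) Put $\hat\lambda=\lambda+\hat r$. Then $\nabla f(\hat x)=-A^\top\hat\lambda$, so $\hat x$ minimizes $f+\langle\hat\lambda,A\,\cdot\,-b\rangle$. For any $x'$ with residual $r'=Ax'-b$,

$$\mathcal L(x',\lambda')\ge f(\hat x)+\langle\hat\lambda,\hat r\rangle+\langle\lambda'-\hat\lambda,r'\rangle+\tfrac12\|r'\|^2\ge d(\lambda)+\tfrac12\|\hat r\|^2-\tfrac12\|\lambda'-\hat\lambda\|^2 .$$

Expanding the last square proves (b).

(c) Let $(x^\star,\lambda^\star)$ be a KKT point. Then $d(\lambda)\le\mathcal L(x^\star,\lambda)=f^\star$. After shifting $\lambda^\star$ by an element of $\ker A^\top$, we may assume $\hat\lambda-\lambda^\star\in\operatorname{range}A$. Then

$$\sigma^2\|\hat\lambda-\lambda^\star\|^2\le\|\nabla f(\hat x)-\nabla f(x^\star)\|^2\le L\langle\lambda^\star-\hat\lambda,\hat r\rangle .$$

Thus $\|\lambda-\lambda^\star\|\le(1+L/\sigma^2)\|\hat r\|$. Finally, $f^\star=d(\lambda^\star)\le\mathcal L(\hat x,\lambda^\star)=d(\lambda)+\langle\lambda^\star-\lambda,\hat r\rangle$. □

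For $0\le\tau\le1$, define the nonnegative potential

$$\Phi_\tau(x,\lambda):=(1+\tau)\big[\mathcal L(x,\lambda)-d(\lambda)\big]+(1-\tau)\big[f^\star-d(\lambda)\big].$$

For $\tau=0$ this is the sum of the primal and dual gaps used by Hong and Luo [HL17]. Unequal weights will let us reach $\gamma=1$.

Let $(x,\lambda)$, $(x^+,\lambda^+)$, $(x^{++},\lambda^{++})$ be consecutive iterates with dual steps $\gamma$ and $-\gamma$. Let $\delta_1,\delta_2$ be the decreases of $\mathcal L$ in the two sweeps. Put $r^+=Ax^+-b$ and $h=x^{++}-x^+$. From now on, $\hat r,e,g$ are the quantities of Lemma 5 at the point $(x^+,\lambda)$. The dual updates give

$$\lambda^{++}-\lambda=-\gamma Ah,\qquad\nabla\mathcal L(x^+,\lambda^+)=e+\gamma A^\top r^+. \tag{3}$$

**Lemma 6.** *If $0\le\tau\le\gamma\le1$, then*

$$\Phi_\tau(x^{++},\lambda^{++})-\Phi_\tau(x,\lambda)\le-(1+\tau)\delta_1-(1-\tau)\delta_2+\tau L\|h\|^2+2\gamma\langle g,h\rangle-2(\gamma-\tau)\langle e,h\rangle .$$

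**Proof.** Put $a=-\gamma\langle r^+,Ah\rangle$. The two dual steps change $\mathcal L$ by $\gamma\|r^+\|^2$ and $-\gamma\|r^++Ah\|^2$. Hence

$$\mathcal L(x^{++},\lambda^{++})-\mathcal L(x,\lambda)=-\delta_1-\delta_2+2a-\gamma\|Ah\|^2. \tag{4}$$

By (3) and Lemma 5(a,b),

$$d(\lambda^{++})-d(\lambda)\ge-\gamma\langle\hat r,Ah\rangle-\tfrac{\gamma^2}2\|Ah\|^2=a+\gamma\langle e-g,h\rangle-\tfrac{\gamma^2}2\|Ah\|^2. \tag{5}$$

Expanding $\mathcal L(\cdot,\lambda^+)$ at $x^+$ and using (3) gives $-\delta_2=\langle e,h\rangle-a+D_f(x^{++},x^+)+\frac12\|Ah\|^2$. Therefore

$$a\le\delta_2+\langle e,h\rangle+\tfrac L2\|h\|^2+\tfrac12\|Ah\|^2. \tag{6}$$

Up to a constant, $\Phi_\tau=(1+\tau)\mathcal L-2d$. By (4) and (5), its change is at most

$$-(1+\tau)(\delta_1+\delta_2)+2\tau a-2\gamma\langle e-g,h\rangle+\big(\gamma^2-(1+\tau)\gamma\big)\|Ah\|^2 .$$

Substitute (6). The coefficient of $\|Ah\|^2$ becomes $-(1-\gamma)(\gamma-\tau)\le0$, and the remaining terms are those claimed. □

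### 2.1 Proof of Theorem 1

Set $\eta=1$ in case (i) and $\eta=1/(50m^2)$ in case (ii). Take $\tau=\gamma(1-\eta)$ and write $\Phi=\Phi_\tau$.

**Descent.** We claim that

$$\Phi(x^{++},\lambda^{++})\le\Phi(x,\lambda)-\tfrac\eta2(\delta_1+\delta_2). \tag{7}$$

Lemma 4 gives $\|e\|\le m\sqrt{2\delta_1}$ and $\|h\|\le\sqrt{2\delta_2}$.

In case (i), $\tau=0$. The two inner-product terms in Lemma 6 sum to at most

$$4\gamma m(1+\sqrt\kappa)\sqrt{\delta_1\delta_2}\le\tfrac12(\delta_1+\delta_2),$$

which proves (7).

In case (ii), we have $L,\kappa\le\eta/8$, $\ 1-\tau\ge\eta$ and $\gamma-\tau\le\eta$. Thus $\tau L\|h\|^2\le\frac\eta4\delta_2$. The inner-product terms sum to at most

$$4m(\kappa+\eta)\sqrt{\delta_1\delta_2}\le\tfrac12\delta_1+8m^2\big(\tfrac98\eta\big)^2\delta_2\le\tfrac12\delta_1+\tfrac\eta4\delta_2 .$$

This proves (7) again.

**The descent controls the potential.** By (3) and Lemma 5(a),

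$$\gamma A^\top\hat r=\nabla\mathcal L(x^+,\lambda^+)-(1+\gamma)e+\gamma g .$$

In both cases $\gamma\|g\|\le\|e\|$. Since $\hat r\in\operatorname{range}A$, Lemma 4 yields

$$\gamma^2\sigma^2\|\hat r\|^2\le\Big(\sqrt{2(m^2+L)\delta_2}+3m\sqrt{2\delta_1}\Big)^2\le20(m^2+L)(\delta_1+\delta_2).$$

Also $\mathcal L(x,\lambda)-d(\lambda)\le\delta_1+\|e\|^2/\mu\le(1+2m^2/\mu)\delta_1$. Together with Lemma 5(c), these bounds give $\Phi(x,\lambda)\le K(\delta_1+\delta_2)$ for the constant $K$ below. By (7),

$$\Phi(x^{++},\lambda^{++})\le\Big(1-\frac\eta{2K}\Big)\Phi(x,\lambda),\qquad K:=2+\frac{4m^2}\mu+\frac{20(m^2+L)(1+L/\sigma^2)}{\gamma^2\sigma^2}. \tag{8}$$

For general $\rho$, replace $L$ and $\mu$ by $L/\rho$ and $\mu/\rho$ in $K$.

**Convergence of the iterates.** By (7) and (8), $\delta_1+\delta_2$ decays geometrically along successive pairs of steps. By Lemma 4, so do the primal increments, $e$, and $\nabla\mathcal L(x^+,\lambda^+)$. By (3), so do $\lambda^{++}-\lambda$ and $A^\top r^+$. Since $r^+\in\operatorname{range}A$, the same holds for $\lambda^+-\lambda=\gamma r^+$.

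The iterates therefore converge R-linearly. Because $r^+\to0$ and $e\to0$, the limit is a KKT point. □

## 3 Analyzing other schedules

We again scale to $\rho=1$. We allow complex data: identifying $\mathbb C^n$ with $\mathbb R^{2n}$ gives a real problem with the same iterates, the same constants and the same number of blocks. For a schedule $(\gamma_k)$ and $p\in\mathbb C$, define

$$T_n(p):=S_{n-1}(p)\cdots S_0(p),\qquad S_k(p):=\begin{pmatrix}1&0\\\gamma_k&1\end{pmatrix}\begin{pmatrix}p&p-1\\0&1\end{pmatrix}.$$

The next lemma realizes these matrices inside ADMM. The vectors $a_j$ in its proof are a known extremal configuration for Bargmann invariants; see [PGNG25].

**Lemma 7.** *Let $z=te^{\pm5\pi\mathrm i/6}$ with $0<t\le1$. If $T_n((1+z)^3)$ is unbounded in $n$, then for every $m\ge3$, ADMM has unbounded iterates on some $m$-block problem with $f=0$ and $b=0$.*

**Proof.** Put $\alpha=t/\sqrt3$, $\zeta=e^{\mp2\pi\mathrm i/3}$ and $a_j=(\sqrt{1-\alpha},\sqrt\alpha\,\zeta^j)\in\mathbb C^2$. With indices modulo three,

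$$a_{j+1}^*a_j=1-\alpha+\alpha\bar\zeta=1+z .$$

For $j=1,2,3$, let $A_j$ be a unit column orthogonal to $a_j$. The matrix $A$ is onto $\mathbb C^2$.

Updating block $j$ replaces $Ax+\lambda$ by its orthogonal projection onto $\mathbb Ca_j$. A sweep therefore maps $a_3$ to $pa_3$, where $p=(1+z)^3$. So if $(Ax^k,\lambda^k)=(r_ka_3,y_ka_3)$, the next iterate has the same form, with

$$r_{k+1}=pr_k+(p-1)y_k,\qquad y_{k+1}=y_k+\gamma_kr_{k+1}. \tag{9}$$

This is multiplication by $S_k(p)$, and every $(r_0,y_0)$ is attainable. For $m>3$, add blocks with their own constraints $x_j=0$. □

For Theorem 2(b), we will reduce ADMM to a three-dimensional linear system. The following lemma makes that system unstable.

**Lemma 8.** *Let $M\ge\frac14$, $v>0$, $\ell=\frac12+\mathrm iM$ and $\kappa>100\max\{1,256/(M^2v)\}$. There are a real positive definite matrix $H=\begin{pmatrix}h_1&h_3\\h_3&h_2\end{pmatrix}$ with $\operatorname{cond}H<\kappa$ and a number $\theta$ with $\operatorname{Re}\theta>0$ such that*

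$$(\theta\ell+h_1)F(\theta)=h_3^2,\qquad F(\theta):=\frac\theta2+1+h_2+\frac{2v}\theta. \tag{10}$$

**Proof.** We first find a solution on the imaginary axis. For $h_2\ge16/M$, let $\omega>0$ be the unique solution of $2v/\omega-\omega/2=(1+h_2)/4$. Set

$$h_1=\omega(M+2),\qquad h_3^2=\tfrac{17}8\,\omega(1+h_2).$$

Then $F(\mathrm i\omega)=(1+h_2)(1-\mathrm i/4)$ and $\mathrm i\omega\ell+h_1=2\omega(1+\mathrm i/4)$. So (10) holds at $\theta=\mathrm i\omega$. Moreover,

$$\frac{h_3^2}{h_1h_2}=\frac{17}{16}\cdot\frac{1+1/h_2}{1+M/2}\le\frac{17}{16}\cdot\frac{1+M/16}{1+M/2}\le\frac{24}{25},$$

because the third expression decreases in $M$ and equals $1105/1152$ at $M=1/4$. Thus $H\succ0$. Whenever $h_1\le h_2$,

$$\operatorname{cond}H\le\frac{(\operatorname{tr}H)^2}{\det H}\le100\,\frac{h_2}{h_1}.$$

Start with $h_2=16/M\le64$. If $h_1\le h_2$, then $\omega\le29$, so $2v/\omega\le32$. This gives $\omega\ge v/16$ and $h_2/h_1\le256/(M^2v)$. If instead $h_1>h_2$, increase $h_2$ until $h_1=h_2$. This is possible because $h_1$ is continuous in $h_2$ and tends to zero as $h_2\to\infty$. In both cases $\operatorname{cond}H<\kappa$.

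Now fix $h_2$ and move $\theta$ slightly into the right half-plane. Redefine

$$\chi=-\frac{\operatorname{Im}(\theta\ell)}{\operatorname{Im}F(\theta)},\qquad h_1=\chi\operatorname{Re}F(\theta)-\operatorname{Re}(\theta\ell),\qquad h_3^2=\chi|F(\theta)|^2 .$$

Then $\theta\ell+h_1=\chi\overline{F(\theta)}$, so (10) holds. These formulas are continuous near $\mathrm i\omega$ and give the previous values at $\mathrm i\omega$. Hence $\chi>0$, $H\succ0$ and $\operatorname{cond}H<\kappa$ persist. □

### 3.1 Proof of Theorem 2

**Part (a).** The zero schedule fails for $f=0$, $A=I$ and $\lambda^0\ne0$.

Suppose that $\Gamma:=\sum_{k<N}\gamma_k\ne0$. For $p=1-\varepsilon$, expanding the product gives

$$\det T_N(p)=(1-\varepsilon)^N,\qquad\operatorname{tr}T_N(p)=2-N(1+\Gamma)\varepsilon+O(\varepsilon^2).$$

So the eigenvalues of $T_N(p)$ are $1\pm\sqrt{-N\Gamma\varepsilon}+O(\varepsilon)$.

Take $p=(1+te^{5\pi\mathrm i/6})^3$ with $t\downarrow0$. Then $-N\Gamma\varepsilon=3N\Gamma te^{5\pi\mathrm i/6}+O(t^2)$. Its square roots have nonzero real parts of exact order $\sqrt t$. Hence one eigenvalue has modulus greater than one for small $t$. By Lemma 7, the schedule fails on a problem in $\mathcal P(m,0)$.

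**Part (b).** By (a), there is an $N$-periodic sequence $(s_k)$ with $s_{k+1}=s_k+\gamma_k$ and mean zero. Its mean square is $v>0$. Suppose that $v>4\cdot10^6/(m^2\kappa)$. We construct an unstable problem in $\mathcal P(m,\kappa)$.

*Step 1: the instance.* Let $u=\mathbf 1/\sqrt m$ and $w=(e^{2\pi\mathrm ij/m})_{j=1}^m$, so that $w\perp u$. The matrices

$$G_2=\tfrac m{m-1}(I-uu^*),\qquad G_1=\tfrac78ww^*+\tfrac18G_2$$

are positive semidefinite, with unit diagonal and kernel $\mathbb Cu$.

Take blocks $x_j\in\mathbb C^2$, and list all first coordinates before all second coordinates. Choose $B$ of full row rank with $B^*B=G_1\oplus G_2$. The two columns of $Z=u\oplus u$ form an orthonormal basis of $\ker B$. Let $R$ be the lower-triangular part of $B^*B$, including the diagonal. Since $R+R^*=B^*B+I$,

$$\Lambda:=Z^*RZ=\operatorname{diag}\big(\tfrac12+\mathrm iM,\ \tfrac12\big),\qquad M=\frac7{8m}\sum_{j=1}^{m-1}(m-j)\sin\frac{2\pi j}m=\frac7{16}\cot\frac\pi m .$$

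The ratio $\cot(\pi/m)/m$ increases with $m$, so $M\ge m/12\ge1/4$. Since $100\cdot256\cdot144<4\cdot10^6$, Lemma 8 applies. Let $H$ and $\theta$ be as in that lemma.

Put $C=\Lambda^{-1}Z^*R$, so that $CZ=I$, and let $c^*$ be the second row of $C$. For small $\varepsilon>0$, consider

$$\min_x\ \frac\varepsilon2\sum_{j=1}^mx_j^*Hx_j\quad\text{subject to}\quad Bx=0,\quad\sqrt\varepsilon\,c^*x=0. \tag{11}$$

Each constraint block has Gram matrix $I+O(\varepsilon)$. After normalizing the blocks, the objective is strongly convex with condition number $(1+O(\varepsilon))\operatorname{cond}H<\kappa$. So (11) belongs to $\mathcal P(m,\kappa)$.

Write the multiplier as $(y,\sqrt\varepsilon\,\nu)$, and let $\mathbf H$ apply $H$ to every block. ADMM becomes

$$\begin{aligned}R_\varepsilon(x^{k+1}-x^k)&=-B^*(Bx^k+y^k)-\varepsilon\big[\mathbf Hx^k+c(c^*x^k+\nu^k)\big],\\ y^{k+1}&=y^k+\gamma_kBx^{k+1},\\ \nu^{k+1}&=\nu^k+\gamma_kc^*x^{k+1},\end{aligned} \tag{12}$$

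where $R_\varepsilon$ is affine in $\varepsilon$ and $R_0=R$. The map $\mathcal T(\varepsilon)$ that advances $(x,y,\nu)$ by one period is linear, and it is analytic in $\varepsilon$ near zero.

*Step 2: the limit $\varepsilon=0$.* Define $\xi^k=Cx^k\in\mathbb C^2$ and $\psi^k=\nu^k-s_k\xi_2^k$. For every $\varepsilon$,

$$\psi^{k+1}-\psi^k=-s_k(\xi_2^{k+1}-\xi_2^k). \tag{13}$$

At $\varepsilon=0$, multiplying the first line of (12) by $Z^*$ shows that $\xi^k$ is constant. By (13), so is $\psi^k$. Thus the maps

$$W(x,y,\nu)=(Cx,\ \nu-s_0c^*x),\qquad V(\xi,\psi)=(Z\xi,\ 0,\ \psi+s_0\xi_2)$$

satisfy $WV=I$, $W\mathcal T(0)=W$ and $\mathcal T(0)V=V$.

The map $\mathcal T(0)$ has no nonzero fixed vector in $\ker W$. Indeed, the pair $(x,y)$ of such a vector starts a periodic ADMM trajectory for the feasibility problem $Bx=0$. By hypothesis this trajectory converges to a KKT point, so $Bx=0$ and $B^*y=0$. Now $Cx=0$ forces $x=0$, full row rank forces $y=0$, and then $\nu=0$.

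The state space is the direct sum of the invariant subspaces $\operatorname{range}V$ and $\ker W$. Hence $1$ is a semisimple eigenvalue of $\mathcal T(0)$, with eigenprojection $VW$.

*Step 3: perturbation.* We use first-order perturbation of a semisimple eigenvalue [Kat95, Theorem II.5.4]. In this setting it states that, for each eigenvalue $\beta$ of $W\mathcal T'(0)V$, the map $\mathcal T(\varepsilon)$ has an eigenvalue $1+\varepsilon\beta+o(\varepsilon)$.

Start (12) at $V(\xi,\psi)$. During one period,

$$x^k=Z\xi+O(\varepsilon),\qquad\nu^k=\psi+s_k\xi_2+O(\varepsilon).$$

Multiply the first line of (12) by $Z^*$, and use $Z^*\mathbf HZ=H$ and $Z^*c=e_2:=(0,1)^\top$. This gives

$$\Lambda(\xi^{k+1}-\xi^k)=-\varepsilon\big[H\xi+e_2\big((1+s_k)\xi_2+\psi\big)\big]+O(\varepsilon^2).$$

Sum this identity and (13) over a period. Since $\sum s_k=0$, $\sum s_k^2=Nv$ and $\Lambda_{22}=\frac12$, we obtain $W\mathcal T'(0)V=NJ$, where

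$$J(\xi,\psi)=\Big(-\Lambda^{-1}\big[H\xi+e_2(\xi_2+\psi)\big],\ \ 2v\xi_2\Big).$$

By (10), the matrix $\begin{pmatrix}\theta\ell+h_1&h_3\\h_3&F(\theta)\end{pmatrix}$ has a null vector $\xi\ne0$. Then $(\xi,2v\xi_2/\theta)$ is an eigenvector of $J$ with eigenvalue $\theta$.

So $\mathcal T(\varepsilon)$ has an eigenvalue $1+\varepsilon N\theta+o(\varepsilon)$, whose modulus exceeds one for small $\varepsilon>0$. ADMM therefore diverges on (11), a contradiction. This proves (b).

Finally, a periodic schedule that converged on all convex quadratic programs would satisfy $0<v\le4\cdot10^6/(m^2\kappa)$ for every $\kappa>100$, which is impossible. □

### 3.2 Proof of Theorem 3

We may assume that the iterates are bounded on every $m$-block problem with $f=0$ and $b=0$, since otherwise we are done. Put $\beta_k=\min\{\gamma_k,1\}$. We first show that

$$\frac1n\sum_{k<n}\beta_k\to0. \tag{14}$$

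Consider the continuous subharmonic functions $\varphi_n(z)=\frac1n\log^+\|T_n((1+z)^3)\|$ and the sector

$$\Omega=\{z:\ 0<|z|<1,\ |\arg z|<5\pi/6\}.$$

**An upper bound.** By Lemma 7, $T_n((1+z)^3)$ is bounded in $n$ at each nonzero point of the two straight sides of $\Omega$. So $\varphi_n\to0$ at these points.

By Baire's theorem, the bound is uniform on some subsegment of a side. A polynomial of degree $q$ that is bounded by one on a segment is bounded by $C^q$ on the unit disc, where $C$ depends only on the segment (Bernstein's lemma [Ran95, Theorem 5.5.7]). The entries of $T_n((1+z)^3)$ have degree at most $3n$. Hence $\varphi_n\le C_0$ on $\overline\Omega$, with $C_0$ independent of $n$.

The map $z\mapsto z^{3/5}$ takes $\Omega$ to a half-disc. Seen from $t\in(0,1)$, the circular part of $\partial\Omega$ therefore has harmonic measure $\frac4\pi\arctan t^{3/5}\le2t^{3/5}$. A subharmonic function is at most the average of its boundary values against harmonic measure. Dominated convergence on the straight sides now gives

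$$\limsup_n\varphi_n(t)\le2C_0t^{3/5}.$$

**A lower bound.** For $t\in(0,1)$, run (9) with $p=(1+t)^3\ge1+t$ and $r_0=y_0=1$. Since $\gamma_k\ge0$, all terms stay positive, and

$$r_{k+1}y_{k+1}\ge r_ky_k+ty_k^2+\beta_kr_k^2\ge\big(1+2\sqrt{t\beta_k}\big)r_ky_k\ge e^{\sqrt t\,\beta_k}r_ky_k .$$

As $r_ny_n\le\|T_n(p)\|^2$, it follows that $\varphi_n(t)\ge\frac{\sqrt t}{2n}\sum_{k<n}\beta_k$.

The two bounds give $\limsup_n\frac1n\sum_{k<n}\beta_k\le4C_0t^{1/10}$. Letting $t\downarrow0$ proves (14).

**Loss of the linear rate.** For $s\in[\frac14,\frac12]$, take $A=I$, $b=0$ and $f(x)=\frac h2\|x\|^2$ with $h=1/s-1$. This problem lies in $\mathcal P(m,1)$. Its only KKT multiplier is zero, and its multiplier iterates obey (1).

Write $\log^-a=\max\{-\log a,0\}$. Then

$$\int_{1/4}^{1/2}\log^-|1-\gamma_ks|\,ds\le2\beta_k .$$

Indeed, for $\gamma_k\le1$ the integrand is at most $\gamma_k$, and for $\gamma_k>1$ its integral over $\mathbb R$ equals $2/\gamma_k$.

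By (14) and Fatou's lemma, $\liminf_n\frac1n\sum_{k<n}\log^-|1-\gamma_ks|=0$ for almost every $s$. For such an $s$ and any $\lambda^0\ne0$, we get $\limsup_n\|\lambda^n\|^{1/n}\ge1$. This excludes R-linear convergence to the KKT point. □

### 3.3 Final remarks

**Proximal terms.** Theorem 1 remains true if block $i$ carries a proximal term $\frac\rho2\|x_i-x_i^k\|_{P_i}^2$ with $P_i\succeq0$, under the normalization $A_i^\top A_i+P_i=I$. Put $P=\operatorname{diag}(P_i)$. In the proof of Lemma 4, the gradient at $x^+$ becomes $(U-P)\Delta$ with $\|U-P\|\le m$. The decrease $\delta$ gains the term $\frac12\langle P\Delta,\Delta\rangle$, and the formula for $\nabla\mathcal L(x,\lambda)$ is unchanged. Lemmas 5 and 6 do not use the form of the sweep.

For the linearized choice $P_i=cI-A_i^\top A_i$, the normalization is a scalar rescaling. In that case no rank condition on the blocks is needed, and $\kappa$ can be taken as the ordinary condition number of a strongly convex $f$.

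**Smoothness is needed.** Take $\min 2|x|$ subject to $x=1$, with $\rho=1$, $\lambda^0=0$ and $0<\gamma\le1$. Every sweep returns $x=0$, while the multiplier alternates between $0$ and $-\gamma$.

**What remains open.** The advantage proved here is that one schedule works across a whole class. We do not claim a speedup over a positive stepsize tuned to a given instance. The constants in Theorems 1 and 2 are not optimized. We also do not know whether an aperiodic schedule with both signs can converge linearly on all convex quadratic programs.
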